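# How Many Classifiers Make Cross Entropy Loss Robust to Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor cross entropy (TCE) truncates the series of the cross entropy loss at order $t$. The known bounds on the clean excess risk of its noisy minimizer diverge as $t$ grows. We determine the worst-case excess risk, up to absolute constants, when the loss is minimized over mixtures of $m$ classifiers from an arbitrary class. The result covers all $m\ge1$, $t\ge2$, $k\ge3$ classes and noise rates $\eta<1$. It holds for uniform and for instance-dependent noise, and it does not assume a perfect classifier. For one classifier under uniform noise with $\eta\le1/2$, it replaces the earlier bounds $\eta\log t$ and $\eta t/k$ by the sharp order $\eta\log(1+t/k)$. With $m\ge\log t+1/\eta$, the order falls to $\eta\min\{1,t/k\}$, which is bounded in $t$. For convex classes under arbitrary noise we find the exact worst case. For $\eta\le1/2$ it decreases with $t$.

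## 1 Introduction

Categorical Cross Entropy (CCE) charges an unbounded amount for a single wrong label, so bounded substitutes are popular when annotations are unreliable. Feng *et al.* [2020] introduced TCE, whose order $t$ interpolates between Mean Absolute Error (MAE) and CCE. Let $\tilde f$ and $f^*$ minimize the noisy and the clean TCE risk, and let $C_t=\sum_{i=1}^t1/i$. Their main theorem states that, under uniform noise of rate $\eta<1-1/k$, the clean risk satisfies

$$\mathcal R(\tilde f)-\mathcal R(f^*)\le\frac{\eta(k-1)(C_t-1)}{(1-\eta)k-1}.\tag{1}$$

The later analysis of Wang *et al.* [2026], applied to TCE, allows the numerator $\eta(t-1)$. Both bounds diverge as TCE approaches CCE. For non-uniform noise, both papers need a classifier that fits the clean labels perfectly, and their bounds do not vanish with $\eta$.

This raises two questions. How much of the growth in $t$ is real, and can it be removed without changing the loss or knowing the noise? We answer both by minimizing the same noisy risk over mixtures of at most $m$ classifiers. The benchmark remains $f^*$, and $m=1$ is the setting of Eq. (1). Our contributions are as follows:

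- For every class and every instance-dependent noise of rate at most $\eta$, the excess risk is at most $(\eta C_t/m+H(\eta))/(1-\eta)$, where $H$ is the binary entropy (Theorem 1).
- For convex classes and $k\ge3$, we compute the worst case exactly. It is at most $\eta/(1-\eta)$ for every $t$ (Theorem 2).
- Our main result gives matching upper and lower bounds jointly in $m$, $t$, $k$ and $\eta$ (Theorem 3). We also give a lower bound for all learning algorithms (Theorem 4).

## 2 Related Work

**Robust loss functions.** Symmetric losses such as MAE tolerate uniform noise exactly [Ghosh *et al.*, 2017]. Zhang and Sabuncu [2018] treated a non-symmetric loss by bounding its sum over all labels. Eq. (1) and the bounds of Wang *et al.* [2026], which are the results closest to ours, use this method. Asymmetric losses [Zhou *et al.*, 2021] are exactly tolerant when the class contains a perfect classifier and the clean label is sufficiently dominant. Recent papers construct further symmetric and asymmetric losses [Lemire Paquin *et al.*, 2026; Hu and Ma, 2026].

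**Instance-dependent noise.** For two classes and an arbitrary hypothesis class, Im and Grigas [2023] bound the excess risk by a constant times the noise level times the range of the loss. This is $O(\eta\log t)$ for TCE. They prove a lower bound for the 0-1 loss using clean distributions that share one noisy distribution, a device we use in Theorem 4.

**Mixture models.** A log-loss minimizer $g$ over a convex set satisfies $\mathbb E[f/g]\le1$ for all $f$ in the set [Bell and Cover, 1980]. The CCE part of Theorem 2 is a short variation on that argument. Baraud and Birgé [2018] show that maximum likelihood over a convex model is robust in Hellinger distance. The idea that extra components can absorb outliers appears in [Hennig, 2004]. Li and Barron [1999] approximate the best convex combination at rate $1/m$, but that approximation error does not vanish with $\eta$. We instead average over exchanges of a single component, as in the analysis of local search [Arya *et al.*, 2004].

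## 3 Mixtures for Robust Learning with Taylor Cross Entropy

We fix the setting, collect the properties of TCE that we need, and then bound the excess risk.

### 3.1 Preliminaries

A classifier is a measurable map from $\mathcal X$ to the closed probability simplex in $\mathbb R^k$, whose vertices are $\boldsymbol e_1,\dots,\boldsymbol e_k$. The TCE loss of $f$ at $(\boldsymbol x,y)$ is $\ell(f_y(\boldsymbol x))$, where $\ell(u)=\sum_{i=1}^t(1-u)^i/i$. Its clean and noisy risks are $\mathcal R(f)$ and $\mathcal R^\eta(f)$. We often omit the argument $\boldsymbol x$. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide only absolute constants.

For $\eta\in(0,1)$ and $q\in\{1,\dots,k-1\}$, an *$(\eta,q)$-noise* has the form

$$p(\tilde y=j\mid\boldsymbol x,y)=(1-\eta)\mathbf 1[j=y]+\eta\,\nu_j(\boldsymbol x,y),$$

where $\nu(\boldsymbol x,y)$ is a probability vector with entries at most $1/q$. Uniform noise has $q=k-1$. Since $\nu$ may put mass on $y$, the case $q=1$ contains every class-conditional or instance-dependent noise whose flip probability is at most $\eta$ at each $(\boldsymbol x,y)$.

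Given a class $\mathcal F$, let $\mathcal F_m$ consist of the convex combinations of at most $m$ members, and let $\mathcal F_\infty$ be the convex hull. Let $\tilde f$ be a minimizer of $\mathcal R^\eta$ over $\mathcal F_m$, and let $\mathcal R^*=\inf_{\mathcal F}\mathcal R$. For fixed $k,t,\eta,q$, define

$$\mathcal E_m=\sup\big(\mathcal R(\tilde f)-\mathcal R^*\big),$$

where the supremum is over all distributions, $(\eta,q)$-noises, classes and minimizers.

### 3.2 Properties of the Loss

Put

$$W(u)=C_t-\ell(u),\qquad w(u)=W'(u)=\sum_{i=0}^{t-1}(1-u)^i,\qquad\psi(u)=uw(u)=1-(1-u)^t.$$

Both $W$ and $\psi$ are increasing and concave on $[0,1]$ and vanish at $0$. We abbreviate

$$\rho=\frac\eta{1-\eta},\quad\tau=\frac tq,\quad\mu=\min\{1,\tau\},\quad B=W(1/q),\quad\kappa=\psi(1/q).$$

**Lemma 1.** *For $u,\theta\in(0,1]$:*

1. *$|w'|$ is nonincreasing, and $|w'(u)|\le\min\{1/u^2,t/u\}$.*
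2. *$\frac t{1+tu}\le w(u)\le\min\{t,1/u\}$ and $\log(1+tu)\le W(u)\le2\log(1+tu)$. In particular, $B\le2\log(1+\tau)$ and $\kappa\le\mu$.*
3. *$W(\theta u)\ge\theta W(u)$ and $\log\frac{1+tu}{1+\theta tu}\le W(u)-W(\theta u)\le\psi(u)\log\frac1\theta$.*

*Proof.* 1) We have $|w'(u)|=\sum_{i=1}^{t-1}i(1-u)^{i-1}$. Extend the sum to infinity, either directly or after bounding the factor $i$ by $t$.

2) The bounds on $w$ follow from $\max\{0,1-tu\}\le(1-u)^t\le1/(1+tu)$. Integrate them, using $\min\{t,1/u\}\le2t/(1+tu)$.

3) The first claim is concavity. For the second, integrate $t/(1+ts)\le w(s)\le\psi(u)/s$ over $[\theta u,u]$. □

The next lemma says that a given first-order gain is worth the most when it starts from probability zero. Define $\Gamma(a)=a$ for $a\le0$ and $\Gamma(a)=W(\min\{1,a/t\})$ for $a>0$. This function is nondecreasing and concave, because $w(0)=t$.

**Lemma 2.** *For all $u,v\in[0,1]$, $W(v)-W(u)\le\Gamma\big(w(u)(v-u)\big)$.*

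*Proof.* For $v\le u$ this is concavity of $W$, so let $v>u$. The function $\phi=1/w$ is nondecreasing, with $\phi(0)=1/t$. It is also convex. This is clear for $t=1$. For $t\ge2$ and $z\in(0,1)$, we have $\phi(1-z)=(1-z)/(1-z^t)$, whose second derivative is

$$\frac{tz^{t-2}\big[(t-1)(1-z^{t+1})-(t+1)(z-z^t)\big]}{(1-z^t)^3}.$$

The bracket equals $(1-z)\sum_{i=1}^{t-1}(1-z^i)(1-z^{t-i})\ge0$.

Let $a=w(u)(v-u)\le t$. For $0\le s\le a$ we have $s/t\le u+s\phi(u)\le v$. Therefore

$$\frac{\phi(u+s\phi(u))}{\phi(u)}=1+\int_0^s\phi'(u+\sigma\phi(u))\,d\sigma\ge1+\int_0^s\phi'(\sigma/t)\,d\sigma=t\phi(s/t).$$

It follows that

$$W(v)-W(u)=\int_0^a\frac{\phi(u)\,ds}{\phi(u+s\phi(u))}\le\int_0^a\frac{w(s/t)}t\,ds=W(a/t).\qquad\square$$

### 3.3 Theoretical Analysis

Define $U(f)=\mathbb E\,W(f_y)$ and $N(f)=\mathbb E\sum_j\nu_jW(f_j)$. Then $\mathcal R=C_t-U$ and $\mathcal R^\eta=C_t-(1-\eta)(U+\rho N)$. In the proofs we write $g=\tilde f$. Its optimality means

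$$U(h)-U(g)\le\rho\big(N(g)-N(h)\big)\quad\text{for all }h\in\mathcal F_m.\tag{2}$$

Since $\sum_j\nu_jg_j\le1/q$, Jensen's inequality gives

$$N(g)\le B,\qquad\mathbb E\sum\nolimits_j\nu_j\psi(g_j)\le\kappa.\tag{3}$$

Taking $h\in\mathcal F$ in Eq. (2), and using $0\le\mathcal R\le C_t$, we get for every $m$

$$\mathcal E_m\le\min\{C_t,\rho B\}.\tag{4}$$

For finite $m$, write $g=\sum_{l=1}^m\alpha_lh^l$ with $h^l\in\mathcal F$, allowing zero weights. Dropping a random component loses little of the fit to the corrupted labels.

**Lemma 3.** *Let $i$ be uniform on a set of $n$ indices, and let $\theta\in(0,1]$. If classifiers $Z^i$ satisfy $Z^i\ge\theta(g-\alpha_ih^i)$ coordinatewise, then*

$$N(g)-\mathbb E_iN(Z^i)\le\frac Bn+\Big(1-\frac1n\Big)\kappa\log\frac1\theta.$$

*Proof.* Fix $\boldsymbol x$ and $j$ with $g_j>0$. The shares $s_i=\alpha_ih^i_j/g_j$ sum to at most one, and Lemma 1 gives $W(Z^i_j)\ge(1-s_i)W(\theta g_j)$. Hence

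$$\mathbb E_iW(Z^i_j)\ge\Big(1-\frac1n\Big)\Big(W(g_j)-\psi(g_j)\log\frac1\theta\Big).$$

This also holds when $g_j=0$. Average it and apply Eq. (3). □

Let $G(a)=(1+a)\log(1+a)-a\log a$, with $G(0)=0$. This function is increasing, and $G(a)\le1+\log(1+a)$.

**Theorem 1.** *For all $k\ge2$, $t\ge1$ and finite $m$,*

$$\mathcal E_m\le\frac{\rho B}m+G\Big(\big(1-\tfrac1m\big)\rho\kappa\Big)\le\frac{\eta C_t/m+H(\eta)}{1-\eta},\tag{5}$$

*where $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$.*

*Proof.* For $m=1$, the first inequality follows from Eq. (4). For $m\ge2$, put $a=(1-1/m)\rho\kappa$ and $\theta=a/(1+a)$. Given $f\in\mathcal F$, let

$$Z^i=\theta(g-\alpha_ih^i)+(1-\theta+\theta\alpha_i)f\in\mathcal F_m.$$

Since $Z^i\ge(1-\theta)f$, Lemma 1 gives $U(Z^i)\ge U(f)-\log\frac1{1-\theta}$. Average Eq. (2) over $h=Z^1,\dots,Z^m$ and use Lemma 3:

$$\mathcal R(g)-\mathcal R(f)\le\frac{\rho B}m+a\log\frac1\theta+\log\frac1{1-\theta}=\frac{\rho B}m+G(a).$$

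The second inequality follows from $B\le C_t$, $\kappa\le1$ and $G(\rho)=H(\eta)/(1-\eta)$. □

If $\tilde f$ minimizes the noisy risk only up to $\xi$, the same proof adds $\xi/(1-\eta)$. The final bound in Eq. (5) uses only that $\ell$ is bounded, convex and decreasing with $u|\ell'(u)|\le1$. It therefore also holds for generalized cross entropy, with $\ell(0)-\ell(1)$ in place of $C_t$.

We now turn to $m=\infty$, which includes ordinary risk minimization over a convex class.

**Theorem 2.** *For all $k\ge2$ and $t\ge1$, $\mathcal E_\infty\le\Gamma(\rho\kappa)$. For $k\ge3$ and $q=1$,*

$$\mathcal E_\infty=C_t-\ell\Big(\min\Big\{1,\frac\eta{(1-\eta)t}\Big\}\Big)\le\frac\eta{1-\eta}.\tag{6}$$

*For CCE, a minimizer over a convex class that has finite noisy risk has clean excess risk at most $\log\frac1{1-\eta}$. This value is attained under uniform noise.*

*Proof.* Let $f\in\mathcal F_\infty$. The derivative of $U+\rho N$ at $g$ in the direction $f-g$ is nonpositive, so

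$$\mathbb E\big[w(g_y)(f_y-g_y)\big]\le\rho\,\mathbb E\sum\nolimits_j\nu_jw(g_j)(g_j-f_j)\le\rho\kappa.$$

Lemma 2 and Jensen's inequality give $U(f)-U(g)\le\Gamma(\rho\kappa)$.

When $q=1$ we have $\kappa=1$ and $\Gamma(\rho)\le\rho$. For equality in Eq. (6), take one point whose label $1$ is flipped to $2$ with probability $\eta$. Let $v=\min\{1,\rho/t\}$ and $\mathcal F=\{\boldsymbol e_2,\ v\boldsymbol e_1+(1-v)\boldsymbol e_3\}$. Weight $s$ on the second member gives $U+\rho N=W(sv)+\rho W(1-s)$. This is concave in $s$, with derivative $tv-\rho\le0$ at $s=0$. So $\boldsymbol e_2$ is a noisy minimizer, and its excess risk is $W(v)$.

For CCE, take $f$ with finite clean risk and put $D=\mathbb E\log(f_y/g_y)$. Comparing $g$ with $(1-s)g+sf$ for $s\in(0,1)$ gives

$$\mathbb E\log(1-s+sf_y/g_y)+\rho\log(1-s)\le0.$$

The map $z\mapsto\log(1-s+se^z)$ is convex, so $\log(1-s+se^D)\le-\rho\log(1-s)$. Dividing by $s$ and letting $s\to0$ yields $e^D\le1+\rho=1/(1-\eta)$. Equality holds for one point with a fixed label, uniform noise and the full simplex, since then $g_y=1-\eta$. □

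For small $\eta$, the entropy term in Eq. (5) has order $\eta\log(1/\eta)$, while Eq. (6) has order $\eta$. To locate the transition we need a second-order estimate. For finite $m$, put $r=\lceil m/t\rceil$.

**Lemma 4.** *For $3\le m<\infty$ and $0<\theta\le1/4$,*

$$(1-\theta)\,\mathcal E_m\le\rho\Big(\frac{2B}m+\log\frac1\theta\Big)+\frac{288\,\theta^2}{mr}.$$

*Proof.* Let $I$ index the $n=\lceil m/2\rceil\ge2$ smallest weights, so that $\alpha_l\le2/m$ on $I$. Draw $i$ uniformly from $I$. Set $\lambda_i=0$, $\lambda_l=\theta n/(n-1)$ for $l\in I\setminus\{i\}$, and $\lambda_l=\theta$ for $l\notin I$. Then $0\le\lambda_l\le1/2$ and $\mathbb E_i\lambda_l=\theta$ for every $l$. For $f\in\mathcal F$, the classifier

$$Z^i=f+\sum\nolimits_l\lambda_l\alpha_l(h^l-f)$$

lies in $\mathcal F_m$ and satisfies the hypothesis of Lemma 3.

Fix $(\boldsymbol x,y)$, and write $v=f_y$, $b_l=h^l_y$, $u=\sum_l\alpha_lb_l$ and $z=v+\sum_l\lambda_l\alpha_l(b_l-v)$. We claim that

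$$\mathbb E_iW(z)-\theta W(u)-(1-\theta)W(v)\ge-\frac{288\,\theta^2}{mr}.\tag{7}$$

First we reduce to $u\le2v$. If $u>2v$, multiply all the $b_l$ by $c\in[2v/u,1]$. The resulting value $z_c$ satisfies $z_c\le v+cu/2\le cu$. The derivative in $c$ of the left side of Eq. (7) is therefore

$$\mathbb E_i\Big[w(z_c)\sum\nolimits_l\lambda_l\alpha_lb_l\Big]-\theta u\,w(cu)\ge0.$$

So the left side is smallest at $cu=2v$.

Now let $u\le2v$. The case $v=0$ is trivial. Otherwise put $\gamma_l=\alpha_l(b_l-v)$. Then $\sum_l|\gamma_l|\le3v$, and $|\gamma_l|\le2/m$ on $I$. Since $z$ equals a constant minus $\theta n\gamma_i/(n-1)$,

$$\operatorname{Var}z\le\frac{8\theta^2}m\sum_{l\in I}\gamma_l^2\le\frac{8\theta^2}m\min\Big\{9v^2,\frac{6v}m\Big\}.$$

Also $z\ge v/2$. Taylor's theorem and Lemma 1 give

$$W(\mathbb E_iz)-\mathbb E_iW(z)\le\min\Big\{\frac2{v^2},\frac tv\Big\}\operatorname{Var}z\le\frac{144\,\theta^2}m\min\Big\{1,\frac tm\Big\}\le\frac{288\,\theta^2}{mr}.$$

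As $\mathbb E_iz=\theta u+(1-\theta)v$, concavity proves Eq. (7).

Integrating Eq. (7) gives $\mathbb E_iU(Z^i)-U(g)\ge(1-\theta)(U(f)-U(g))-288\theta^2/(mr)$. Combine this with Eq. (2) and Lemma 3. □

We can now state the main result. Define

$$\Lambda=1+\frac1{\rho\,m\lceil m/t\rceil},\qquad L=\log\big(1+\min\{\tau,\Lambda\}\big),$$

with $\Lambda=1$ and $1/m=0$ when $m=\infty$.

**Theorem 3.** *For all $k\ge3$, $t\ge2$, $\eta\in(0,1)$, $1\le q\le k-1$ and $1\le m\le\infty$,*

$$\mathcal E_m\asymp\min\Big\{C_t,\ \frac{\rho\log(1+\tau)}m+\log(1+\rho L)\Big\}.\tag{8}$$

*The lower bound holds already for deterministic clean labels and class-conditional noise. For $q=k-1$ it holds for uniform noise.*

*Proof of the upper bound.* The bound $C_t$ is in Eq. (4). Note that $L\ge\mu\log2$. If $m=\infty$, Theorem 2 gives $\mathcal E_\infty\le2\log(1+\rho\mu)$, which suffices. If $m<\infty$ and $\rho\mu\ge1$, Theorem 1 suffices, because $G(\rho\mu)\lesssim\log(1+\rho\mu)$.

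It remains to treat $m<\infty$ and $\rho\mu<1$. Here $\rho L\le2$. Indeed, if $\rho\le1$ then $\rho L\le\rho\Lambda\le2$, and if $\rho>1$ then $\Lambda\le2$ and $L\le2\mu$. So it is enough to prove

$$\mathcal E_m\lesssim\rho\big(\log(1+\tau)/m+L\big).$$

If $m\le2$ or $\tau\le\Lambda$, this follows from Eq. (4). Otherwise $L=\log(1+\Lambda)$, and we apply Lemma 4 with $\theta=1/(4\sqrt\Lambda)$. Then $\log(1/\theta)\lesssim L$ and $\theta^2/(mr)\le\rho\lesssim\rho L$. □

The lower bound is proved in the next section.

## 4 Worst-Case Instances

### 4.1 Settings

Let $k\ge3$ and $t\ge2$. In the instances for Theorem 3, $\boldsymbol x$ is uniform on a finite set and the clean label is $1$. With probability $\eta$, a label is replaced by one of the next $q$ labels in cyclic order, chosen uniformly. This is uniform noise when $q=k-1$.

Put $d=\min\{q,k-2\}\ge q/2$. We call the classes $2,\dots,d+1$ *decoys*. Each has $\nu_j=1/q$, while $\nu_k\le1/q$. Minimizing the noisy risk means maximizing $\mathbb EJ(h(\boldsymbol x))$, where

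$$J(\boldsymbol z)=W(z_1)+\rho\sum\nolimits_j\nu_jW(z_j)$$

is concave. Let $\langle p,b\rangle$ be the prediction with mass $p$ on class $1$, mass $b/d$ on each decoy, and the rest on class $k$.

**Lemma 5.** *Let $\sigma=\tau/4$, $\varepsilon\in[0,1]$, $0\le p_0\le1/4$ and $p_0\le p\le1-\varepsilon/4$. Then*

$$J\langle p,\varepsilon/4\rangle-J\langle p_0,1/4\rangle\le W(p)-W(p_0)-\frac\rho{14}\log\frac{1+\sigma}{1+\varepsilon\sigma}.$$

*Proof.* The decoys lose $\rho D/q$, where

$$D=d\Big[W\Big(\frac1{4d}\Big)-W\Big(\frac\varepsilon{4d}\Big)\Big]\ge w(1/4)\frac{1-\varepsilon}4.$$

Class $k$ gains at most $(\rho/q)\,w(1/2)(1-\varepsilon)/4$. We have $w(1/2)\le\frac67w(1/4)$: the sums of the first two terms have ratio $6/7$, and all later terms have a smaller ratio. The net loss is thus at least $\rho D/(7q)$. Finally, Lemma 1 and $q/2\le d\le q$ give $D\ge\frac q2\log\frac{1+\sigma}{1+\varepsilon\sigma}$. □

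### 4.2 Lower Bounds

The first instance works for every $m$.

**Lemma 6.** $\mathcal E_m\gtrsim\min\{C_t,\log(1+\rho\mu)\}$.

*Proof.* Put $\delta=\frac{\rho\sigma}{14(1+\sigma)}\ge\rho\mu/70$ and $v=\min\{1,\delta/t\}$. Let $\mathcal F$ consist of $g=\langle0,1/4\rangle$ and $f=\langle v,0\rangle$. Every mixture has the form $\langle(1-\varepsilon)v,\varepsilon/4\rangle$. We have

$$W((1-\varepsilon)v)\le(1-\varepsilon)\delta,\qquad\log\frac{1+\sigma}{1+\varepsilon\sigma}\ge\frac{(1-\varepsilon)\sigma}{1+\sigma}.$$

By Lemma 5, $g$ is a noisy minimizer. Its excess risk is $W(v)\ge\min\{C_t,\log(1+\delta)\}$. □

In the second instance, all $m$ components are needed to cover the corrupted labels.

**Lemma 7.** *Let $m<\infty$, $n\in\{1,\dots,d\}$ and $s=\frac1{2(n+m)}$. Then*

$$\mathcal E_m\ge\min\Big\{C_t,\ \frac{\rho n}{qm}\big(W(s)-\psi(s)\big)\Big\}.$$

*Proof.* Choose $v$ so that $W(v)$ equals the right side, and let $f=\langle v,0\rangle$. Take $\mathcal X=\mathbb Z_m$. Let $h^i(\boldsymbol x)$ put mass $ms$ on each decoy $j\le n+1$ with $j+\boldsymbol x\equiv i\pmod m$, and the rest on class $k$. This is possible because $ms\lceil n/m\rceil\le1/2$. Set $\mathcal F=\{f,h^1,\dots,h^m\}$.

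The average $g$ of the $h^i$ is constant, with mass $s$ on each of the $n$ decoys. Let $h\in\mathcal F_m$ put weight $1-\varepsilon$ on $f$. If $\varepsilon=1$, then $\mathbb Eh(\boldsymbol x)=g$, so $\mathbb EJ(h)\le J(g)$.

If $\varepsilon<1$, then $h$ omits some $h^i$. Each of the $n$ decoys then has mean mass $\varepsilon s$ and has mass zero at some $\boldsymbol x$. Bound $W$ on these decoys by its tangent at $s$, which has slack $W(s)-\psi(s)$ at zero. On class $k$, use the tangent at $1-ns$. This gives

$$\mathbb EJ(h)-J(g)\le W(v)-\frac{\rho n}{qm}\big(W(s)-\psi(s)\big)-\frac{\rho ns}q(1-\varepsilon)\big(w(s)-w(1-ns)\big).$$

The right side is nonpositive because $s\le1/2\le1-ns$. So $g$ is a noisy minimizer, with excess risk $W(v)$. □

In the third instance, the components share the work on the clean labels, so that dropping one creates variance.

**Lemma 8.** *If $2\le m<\infty$ and $A:=\min\{\sigma,\sqrt\Lambda\}>2$, then $\mathcal E_m\ge2^{-13}\rho\log(1+A)$.*

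*Proof.* The hypothesis implies $t>8$ and $\rho<1/6$. Hence $\pi:=r/m$ lies in $[1/t,1/2]$, and $\rho\log(1+A)\le\rho\Lambda\le1$. Put

$$p_0=\pi/4,\qquad\delta=2^{-12}\rho\log(1+A),\qquad v=p_0+\delta/w(p_0).$$

Lemma 1 gives $\psi(p_0)\ge1/5\ge\delta$, so $v\le2p_0$.

Let $\mathcal X$ be the family of $r$-element subsets of $\{1,\dots,m\}$. Let $\mathcal F$ consist of $f=\langle v,0\rangle$ and the $m$ classifiers $h^i(\boldsymbol x)=\langle\mathbf 1[i\in\boldsymbol x]/4,\,1/4\rangle$. The average of the $h^i$ is the constant $g=\langle p_0,1/4\rangle$. Since $\psi$ is increasing, $w(2p_0)\ge w(p_0)/2$, and so

$$\mathcal R(g)-\mathcal R(f)=W(v)-W(p_0)\ge\delta/2.$$

It remains to show that $g$ is a noisy minimizer. Let $h\in\mathcal F_m$ put weight $1-\varepsilon$ on $f$. If $\varepsilon=1$, Jensen's inequality applies as in Lemma 7. Otherwise $h$ omits some $h^i$, and $h(\boldsymbol x)=\langle p(\boldsymbol x),\varepsilon/4\rangle$ with mean $\bar p=(1-\varepsilon)v+\varepsilon p_0\ge p_0$.

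The event $i\in\boldsymbol x$ has probability $\pi$. The conditional means of $p$ on this event and on its complement are

$$(1-\varepsilon)v+\frac{\varepsilon(r-1)}{4(m-1)}\quad\text{and}\quad(1-\varepsilon)v+\frac{\varepsilon r}{4(m-1)}.$$

They lie in $[0,\pi/2]$ and differ by at least $\varepsilon/(4m)$. Put $n=\lfloor1/\pi\rfloor\in[2,t]$. On $[0,\pi/2]$,

$$|w'|\ge\sum_{l=1}^{n-1}l(1-\pi/2)^{l-1}\ge\frac{n(n-1)}4\ge\frac1{32\pi^2}.$$

Conditional Jensen's inequality and Taylor's theorem now give

$$W(\bar p)-\mathbb EW(p)\ge\frac1{64\pi^2}\cdot\frac{\pi(1-\pi)\varepsilon^2}{16m^2}\ge\frac{2^{-11}\varepsilon^2}{mr}=2^{-11}\rho\,\varepsilon^2(\Lambda-1).$$

Apply Jensen's inequality to class $k$, then Lemma 5, and use $W(\bar p)-W(p_0)\le\delta$. We obtain

$$\mathbb EJ(h)-J(g)\le\delta-2^{-11}\rho\Big[\varepsilon^2(\Lambda-1)+\log\frac{1+\sigma}{1+\varepsilon\sigma}\Big].$$

Since $\sigma\ge A$ and $\Lambda-1\ge A^2/2$, the bracket is at least

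$$\tfrac12(\varepsilon A)^2-\varepsilon A+\log(1+A)\ge\log(1+A)-\tfrac12\ge\tfrac12\log(1+A).$$

Thus $\mathbb EJ(h)\le J(g)$. □

*Proof of the lower bound in Theorem 3.* It suffices to bound $\mathcal E_m$ below by each summand of Eq. (8), capped at $C_t$.

*First summand.* We may assume $m<\infty$. Suppose that $m\le\sqrt t/32$, and use Lemma 7 with $n=\min\{d,\lfloor t/32\rfloor\}$. Then $n/q\ge\mu/64$ and $ts\ge8$. Also $ts\ge\min\{\tau,\sqrt t\}/4$, which is at least $\sqrt\tau/4$ when $\tau\ge1$. Hence

$$W(s)-\psi(s)\ge\log(1+ts)-1\ge\tfrac12\log(1+ts)\gtrsim1+\log(1+\tau).$$

The claim follows because $\mu(1+\log(1+\tau))\ge\log(1+\tau)$.

Suppose instead that $m>\sqrt t/32$. Then Lemma 6 suffices. If $\rho\mu\ge\sqrt t$, we have $\log(1+\rho\mu)\ge C_t/4$. If $\rho\mu<\sqrt t$, concavity and $\log(1+\tau)\le\mu\log(1+t)$ give

$$\log(1+\rho\mu)\ge\frac{\rho\mu\log(1+\sqrt t)}{\sqrt t}\ge\frac{\rho\log(1+\tau)}{64m}.$$

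*Second summand.* For $m=1$ it is at most the first summand. If $A\le2$, which includes $m=\infty$, then $L\le\min\{\tau,\log9\}\le3\mu$, and Lemma 6 applies. In the remaining case, $L\le\log(1+4A^2)\le4\log(1+A)$, and Lemma 8 applies. □

Under instance-dependent noise, no other algorithm can avoid the terms $\eta$ and $\eta C_t/m$.

**Theorem 4.** *Let $k\ge3$, $q=1$ and $1\le m\le\infty$. There are a class $\mathcal F$ and finitely many problems with the same noisy distribution such that every learner with output in $\mathcal F_m$, possibly randomized, has expected excess risk at least $\frac\eta4\max\{1,C_t/m\}$ on one of them.*

*Proof.* Let $\boldsymbol x$ be uniform on $\{1,\dots,n\}$. In problem $i$, every $\boldsymbol x\ne i$ has label $1$, flipped to $2$ with probability $\eta$. At $\boldsymbol x=i$, the clean label is $2$ with probability $\eta$ and $1$ otherwise, and it is never flipped. The noisy distribution does not depend on $i$, so neither does the law of the learner's output.

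Let $\mathcal F=\{h^1,\dots,h^n\}$, where $h^i$ equals $\boldsymbol e_2$ at $i$ and $\boldsymbol e_3$ elsewhere. In problem $i$, the mixture $\sum_l\alpha_lh^l$ has excess risk $\eta\,\ell(\alpha_i)/n$. For $n=2m$, at least half of the weights vanish, so the average over $i$ is at least $\eta C_t/(4m)$. For $n=2$, convexity makes the average at least $\eta\,\ell(1/2)/2\ge\eta/4$. Use whichever choice gives more. □

### 4.3 Parametric Analysis

Table 1 compares the orders of the bounds.

| Result | Uniform noise | Arbitrary noise of rate at most $\eta$ |
|---|---|---|
| Feng *et al.* [2020] | $O(\eta\log t)$ | noisy-risk gap only; class-conditional; needs a perfect classifier |
| Wang *et al.* [2026] | $O(\eta t/k)$ | bound is at least $t-1$; needs a perfect classifier |
| Theorem 3, $m=1$ | $\Theta(\eta\log(1+t/k))$ | $\Theta(\eta\log t)$ |
| Theorem 3, $m\ge\log t+1/\eta$ | $\Theta(\eta\min\{1,t/k\})$ | $\Theta(\eta)$ |

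Table 1: Clean excess TCE risk for $k\ge3$, $t\ge2$ and $\eta\le1/2$.

For $t\le k$ in this range, the uniform-noise bound of Wang *et al.* already has the right order, and its constant can be smaller than ours. For $t\gg k$, Theorem 3 shows that a single classifier must pay a logarithm and that mixtures remove it. Our bounds also have no pole at $\eta=1-1/k$.

**The number of components.** Let $q=1$. Lemma 7 with $n=1$, together with $W(s)\ge C_t-\log(2m+2)$, complements Theorem 1:

$$\min\Big\{C_t,\frac{\rho C_t}m-3\rho\Big\}\le\mathcal E_m\le\min\Big\{C_t,\frac{\rho C_t}m+G(\rho)\Big\}.$$

So the exact coefficient of $\log t$ is $\min\{1,\rho/m\}$. For $\eta\le1/2$ and $t\ge1/\eta$, Eq. (8) shows that $\mathcal E_m=O(\eta)$ if and only if $m=\Omega(\log t+1/\eta)$. By Theorem 4, when $\eta\le1/2$ and either $m=1$ or $m\ge1/\eta$, plain TCE minimization is optimal up to a constant among all learners with output in $\mathcal F_m$.

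**The order of the series.** For $\eta\le1/2$, Eq. (6) reads

$$\mathcal E_\infty=\int_0^\rho\frac{1-(1-s/t)^t}s\,ds.$$

This equals $\rho$ at $t=1$ and is strictly decreasing in $t$. Over convex classes and arbitrary noise, raising the order therefore lowers the worst-case excess TCE risk.

## 5 Conclusion

We have determined the worst-case effect of label noise on Taylor cross entropy, up to absolute constants for mixtures of any size and exactly for convex classes under arbitrary noise. The growth in $t$ is real for one classifier, is divided by $m$ for a jointly trained mixture, and disappears under convexity. Like Eq. (1), these results concern population surrogate risks, and the benchmark is the best member of the base class. The sharp order for two classes, and the behavior of mixtures trained by gradient descent, are not settled here.
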